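# Auditing Human Experts in Bayesian Optimisation: Acceleration without Harm

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expert who labels candidate designs 'accept' or 'reject' can shorten Bayesian optimisation, or steer it away from the optimum. Xu et al. (2024) bounded the harm, and suggested that acceleration may be impossible to guarantee at the same time. We show that under a Gaussian process prior both can be guaranteed, for every kernel. We take the expert's belief to be jointly Gaussian with the objective, with an arbitrary and unknown mean, covariance and cross-covariance. One algorithm, which audits the expert at random locations, then has three guarantees. (1) Acceleration: regret depends only on the region that the expert's accuracy leaves undecided. With an exact expert it is $\mathrm{poly}(d,\log T)\sqrt T$ in dimension $d$. (2) No-harm: however wrong the expert is, expected regret exceeds the guarantee of any chosen baseline by at most $\mathrm{poly}(d,\log T)\sqrt T$. (3) Handover: at a fixed resolution, the number of labels is polylogarithmic in $T$. If the expert may choose among $M$ Gaussian beliefs after seeing the objective, the price becomes $\sqrt{MT}$, which is optimal up to logarithmic factors.

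## 1 Introduction

Bayesian optimisation (BO) is often run alongside a domain expert whose opinion costs far less than an experiment [1, 3, 4, 5]. The hope is that the expert spares the optimiser from searching a large space. The danger is that the expert dismisses the region containing the optimum. Xu et al. [1] model the expert as a noisy binary labeller. They prove that any advice leaves the regret at most $\mathcal O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. They prove acceleration only for a second algorithm, which assumes that the expert is right, and they argue that the two guarantees may be incompatible.

Two obstacles support this view. **(a) Hidden errors:** an expert may be right everywhere except at the optimum. Ruling this out seems to require the very search that the expert was meant to save [14, 16]. **(b) The cost of checking:** a precise test of the expert needs many evaluations. These are affordable only at near-optimal points, and only the untrusted expert knows where those are.

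We overcome both obstacles in the Bayesian setting. A Gaussian error that is small at random locations is also small at the optimum, however it is correlated with the objective. Moreover, the near-optimal set of a Gaussian process has a short description that is stable under small errors. Advice checked at one precision can therefore say where to check it at the next.

**Contributions.**

1. **Acceleration with no-harm.** For every kernel, one algorithm attains the better of a baseline's guarantee and the GP-UCB guarantee on a near-optimal set determined by the expert's unknown accuracy (Theorem 4.1). The gain can be exponential in the dimension (Corollary 4.3).
2. **Existing safeguards retained.** The same algorithm keeps regret of order $\gamma_T\sqrt T$ against completely arbitrary labels, and has a handover guarantee.
3. **The optimal price of trust.** Against an expert with $M$ Gaussian beliefs to choose from, the price is $\sqrt{MT}$ up to logarithmic factors (Theorems 4.1 and 4.2). This interpolates between honest error and full adversity, where acceleration without harm is impossible.

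## 2 Problem Statement

We minimise $f$ over a set $\mathcal X$ of $N$ points using $T$ evaluations $x_1,\dots,x_T$. Let $x^\star$ be a minimiser and $f^\star=f(x^\star)$. The cumulative regret is $R_T=\sum_{t\le T}(f(x_t)-f^\star)$.

**Assumption 2.1.** $f\sim\mathcal{GP}(0,k)$ for a known kernel with $k(x,x)\le1$. Evaluations have independent $\mathcal N(0,1)$ noise.

**Expert labelling model.** We use the labels of [1].

**Assumption 2.2.** The expert has a belief $g:\mathcal X\to\mathbb R$. Each label requested at $x$ is independently 'reject' with probability $S(g(x))$, where $S(u)=1/(1+e^{-u})$.

**Assumption 2.3 ($M$-Gaussian expert).** There are fields $g_1,\dots,g_M$, each jointly Gaussian with $f$, such that $g=\alpha g_I+\beta$. The index $I$ and the scalars $\alpha,\beta$ are arbitrary random variables, which may depend on $f$ and the fields. The algorithm knows only $M$.

**Example 2.4.** The main case $M=1$ includes:

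- any fixed belief, however wrong;
- the synthetic expert of [1], who rescales $f$ by its own range and by an accuracy coefficient of either sign;
- $g=Lf+e$, for any linear map $L$ and any independent Gaussian field $e$.

The last family contains blurred or displaced copies of $f$, experts with blind spots, and Kennedy–O'Hagan discrepancies [10]. It also contains the posterior mean of an expert who has a wrong Gaussian prior and private experiments at fixed locations.

**Expert error.** Fix $B_g,B_c\in[1,T]$ and a resolution $g_{\rm thr}\in[T^{-1/2},1]$, and assume $M\le T$. Define the random variables
$$\varepsilon_g=\min_{|a|,|b|\le B_c}\|f-ag-b\|_\infty,\qquad \varepsilon_\star=\max\{\varepsilon_g,g_{\rm thr}\},$$
with $\varepsilon_g=\infty$ if $\|g\|_\infty>B_g$. We make no assumption on $\varepsilon_g$.

**Notation.** Let $\ell=\lceil C_0\log(2NT)\rceil$ for a large absolute constant $C_0$, and let $\delta=e^{-\ell/4}$. Write $\mathcal X(h)=\{x:f(x)\le f^\star+h\}$. Let $\gamma_T(A)$ be the maximum of $\frac12\log\det(\mathrm{Id}+K)$ over kernel matrices $K$ of $T$ points of $A$, repetitions allowed. Put $\gamma_T=\gamma_T(\mathcal X)$.

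Let $\mathcal X_0\subseteq\mathcal X$ be a smallest set such that each $x$ has a representative $[x]\in\mathcal X_0$ with $\mathrm{Var}(f(x)-f([x]))\le g_{\rm thr}^2/\ell$. Write $\mathcal X_0(h)=\{x\in\mathcal X_0:f(x)\le\min_{\mathcal X_0}f+h\}$.

**Remark 2.5 (Continuous domains).** For squared exponential and Matérn kernels on $[0,1]^d$, Dudley's bound shows that a grid of spacing $(dT)^{-C}$ changes the expected regret by $\mathcal O(1)$. Then $\ell=\mathcal O(d\log(dT))$ and $|\mathcal X_0|\le(\ell/g_{\rm thr})^{\mathcal O(d)}$.

## 3 Confidence Sets for the Optimum

### 3.1 The Objective $f$: Short Summaries

**Definitions.** Fix a temperature $\tau>0$. A *word* is a sequence $w=(y_1,\dots,y_i)$ of $1\le i\le\ell$ points of $\mathcal X_0$, called *anchors*. A *codebook* assigns to each word a set $A(w)\subseteq\mathcal X_0$ containing $y_1$.

Given $u,s:\mathcal X_0\to\mathbb R$, the procedure $\mathrm{Summary}(u,s)$ first draws $y_1$ with probability proportional to $e^{-u(y_1)/\tau}$. Having drawn $w$, it chooses among:

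- each new anchor $y\in\mathcal X_0\setminus A(w)$, with weight $e^{-u(y)/\tau}$;
- 'stop', with weight $e^{-(s(y_1)+\ell\tau)/\tau}$.

It returns its word when it draws 'stop' or reaches length $\ell$. A word is *good* for $f$ if it is shorter than $\ell$, its anchors lie in $\mathcal X_0(3\ell\tau)$, and
$$\mathcal X_0(\ell\tau/2)\subseteq A(w)\subseteq\mathcal X_0(\ell^5\tau).$$

**Lemma 3.1 (Near-optimal sets have short descriptions).** There is a deterministic codebook for which $\mathrm{Summary}(f,f)$ is good with probability at least $1-\delta$.

Thus $\mathcal O(\ell^2)$ bits describe the near-optimal set of any centred Gaussian process, up to a factor $\mathrm{poly}(\ell)$ in the tolerance. The next lemma lets us compute the summary from a surrogate $u$.

**Lemma 3.2 (Transfer).** Fix functions $f,u,s$ with $\|s-f\|_\infty\le\tau/\ell$, and let $D=\{u>f+\tau/\ell\}$. Call a word *clean* if $u\ge f-\tau/\ell$ at all its anchors. Let $\widehat W=\mathrm{Summary}(u,s)$ and $W=\mathrm{Summary}(f,f)$. For every set $\mathcal E$ of words,
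$$\mathbb P(\widehat W\text{ is clean and in }\mathcal E)\le15\,\mathbb P(W\in\mathcal E)+30\ell\,\mathbb P(W\text{ has an anchor in }D).$$

Both proofs are in Appendix A. Cleanness can be checked by evaluating the anchors. The set $D$, where the surrogate is too pessimistic, must be controlled by an audit.

### 3.2 The Expert Function $g$: Random Audits

**Lemma 3.3 (Gaussian errors cannot hide).** Let $(f,g)$ be jointly Gaussian and let $\mathcal C\subset\mathbb R^2$ be finite. Write $e_c=f-c'g-c''$ for $c=(c',c'')$. For each probability measure $q$ on $\mathcal X_0$ and all $\epsilon,v>0$, there is a **deterministic** set $E$ with $q(E)\le18\ell^4v$ such that the following holds. With probability at least $1-2N|\mathcal C|e^{-\ell^2}$, for all $c\in\mathcal C$,
$$q\{|e_c|>\epsilon\}\le v\quad\Longrightarrow\quad e_c\ge-18\ell^3\epsilon\ \text{ on }\mathcal X_0\setminus E.$$

The proof is in Appendix B. Since $E$ is deterministic, a random point with law $q$ rarely lies in it, whatever its dependence on $f$ and $g$. This applies to the minimiser when $q$ is its prior law.

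## 4 Algorithm and Theoretical Guarantees

### 4.1 Auditing at Decreasing Temperatures

**Intuition.** Take $M=1$ and ignore powers of $\ell$. Checking $1/v$ points to precision $\tau$ takes $1/(v\tau^2)$ evaluations. If the points are $\tau$-optimal, this costs regret $1/(v\tau)$. An error escapes with probability about $v$, and then costs $T\tau$. Choosing $v=1/(\tau\sqrt T)$ makes both expected costs $\sqrt T$ at every scale.

**Parameters.** Put
$$\tau_j=\ell^{2-2j},\qquad \epsilon_j=\tau_j/\ell^5,\qquad v_j=1/(\tau_j\sqrt{MT}).$$
Let $J<\ell$ be the last index with $\tau_J\ge g_{\rm thr}$. Let $A_j$ and $\mathrm{Summary}_j$ be given by Lemma 3.1 at temperature $\tau_j$.

**Audit distribution.** Let the *ideal words* $W_j=\mathrm{Summary}_j(f,f)$ be drawn independently given $f$. Choose an anchor of $W_{j+1}$ uniformly. If it is outside $A_j(W_j)$, replace it by the first anchor of $W_j$. Let $q_j(\cdot\mid w)$ be the law of the resulting point given $W_j=w$. This law is determined by the prior and is supported on $A_j(w)$.

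**Measurement.** Let $\hat f_i(x)$ be the mean of $\lceil2\ell/\epsilon_i^2\rceil$ evaluations at $x$, made when first needed. The algorithm keeps an incumbent $z$ and an upper bound $\bar f$ on $f(z)$. To *measure $x$ to level $j$*, it does the following for $i=0,\dots,j$:

- If $\hat f_i(x)+\epsilon_i<\bar f$, set $z=x$ and $\bar f=\hat f_i(x)+\epsilon_i$.
- If $i<j$ and $\hat f_i(x)>\bar f+2\ell^5\tau_i$, exit.

To *exit* means to jump to step 3 below. GP-LCB denotes GP-UCB [2] for minimisation, run with failure probability $e^{-\ell^2}$.

**Algorithm 1: Audited Label-Guided Optimisation Loop (ALGOL).** The inputs include a baseline algorithm and a number $\bar R\ge0$. The run ends after $T$ evaluations.

1. **Warm start.** Run GP-LCB on $\mathcal X$ for $\lceil T/(1+\gamma_T)\rceil$ steps. Let $z$ be the query whose upper confidence bound was smallest when queried. Let $\bar f$ be the smaller of that bound and $\sqrt\ell$. Set $u_0=0$.
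2. **For rounds $j=0,\dots,J$:**
   - *Summarise.* Draw $\widehat W_j=\mathrm{Summary}_j(u_j,\hat f_j)$, measuring each anchor to level $j$. Exit if an anchor has $\hat f_j>u_j+\tau_j/(2\ell)$, or if the word has length $\ell$. Otherwise the round is *validated*. Exit if $j=J$.
   - *Audit.* Draw $\lceil2\ell/v_j\rceil$ independent points from $q_j(\cdot\mid\widehat W_j)$ and measure them to level $j+1$.
   - *Elicit.* Request $\lceil10^4\ell B_c^2e^{2B_g}/\epsilon_{j+1}^2\rceil$ labels at each point of $\mathcal X_0$. Let $\hat g_{j+1}$ be the logit of the rejection frequency. Exit if $\|\hat g_{j+1}\|_\infty>B_g+1$.
   - *Calibrate.* Let $\mathcal V$ consist of all $(a,b)\in[-B_c,B_c]^2$ with $|\hat f_{j+1}-a\hat g_{j+1}-b|\le3\epsilon_{j+1}$ at this round's audit points. Exit if $\mathcal V$ is empty. Otherwise set $u_{j+1}(x)=\max_{(a,b)\in\mathcal V}(a\hat g_{j+1}(x)+b)$.
3. **Hand over.** Let $\kappa$ be the last validated round and $A=\{x:[x]\in A_\kappa(\widehat W_\kappa)\}\cup\{z\}$. If there is none, take $\kappa=-1$ and $A=\mathcal X$. Follow the option with the smallest nominal cost:
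   - repeat $z$, at cost $U_1=\ell^2\tau_\kappa T$;
   - run GP-LCB afresh on $A$, at cost $U_2=6\ell\sqrt{T\gamma_T(A)}$;
   - run the baseline afresh, at cost $U_3=\bar R$.

### 4.2 Theoretical Guarantees

Let $R_T^{\rm base}$ be the regret of the baseline run alone, and put
$$\Pi=\ell^{23}\sqrt{MT}+\mathbb E(R_T^{\rm base}-\bar R)_+ .$$

**Theorem 4.1.** Under Assumption 2.1, Algorithm 1 has the following guarantees.

**(a) Acceleration and no-harm.** Under Assumptions 2.2 and 2.3,
$$\mathbb ER_T\le\mathbb E\min\Big\{\bar R,\ \ \ell^9T\varepsilon_\star,\ \ 6\ell\sqrt{T\,\gamma_T\big(\mathcal X(\ell^{13}\varepsilon_\star)\big)}\Big\}+\Pi .$$

**(b) Arbitrary experts.** For any labels, even adaptively adversarial ones, $\mathbb ER_T\le12\ell\gamma_T\sqrt T+\Pi$.

**(c) Handover.** The number of labels is at most $\ell^{12}|\mathcal X_0|B_c^2e^{2B_g}/g_{\rm thr}^2$.

See Appendix C for the proof. The natural choice of $\bar R$ is a bound that the baseline meets with probability $1-1/T$. By Cauchy–Schwarz, the second term of $\Pi$ is then $\mathcal O(\sqrt{\ell T})$. Alternatively, $\bar R=\lambda\,\mathbb ER_T^{\rm base}$ gives
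$$\mathbb ER_T\le(1+\lambda)\,\mathbb ER_T^{\rm base}+\ell^{23}\sqrt{MT},$$
a comparison with the baseline's actual regret.

An optimiser that was told the expert's calibration and error could restrict its search to a subset of $\mathcal X(4\varepsilon_g)$. Part (a) achieves this restriction, up to powers of $\ell$ and the resolution, without being told anything. If $\varepsilon_g=0$, $M=1$ and $g_{\rm thr}=T^{-1/2}$, the regret is $\mathrm{poly}(\ell)\sqrt T$ for every kernel.

**Theorem 4.2 (Lower bounds).** Let $k$ be the identity kernel on $N\ge2$ points, and let $\rho=1/(8\sqrt{2\log(2N+1)})$. Take any algorithm. Let $R_0$ and $Q_0$ be its expected regret and expected number of labels with the exact expert $g=f$.

(a) If $n=\lceil4+32R_0/\rho\rceil\le N$, then some $M$-Gaussian expert forces $\mathbb ER_T\ge\frac3{32}\rho T\min\{1,M/n\}$.

(b) Either $R_0\ge\frac3{32}\rho T$ or $R_0+\rho Q_0\ge\rho(N-4)/32$.

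See Appendix D for the proof. There are three consequences.

- **The price $\sqrt{MT}$ is optimal.** For $N=\lceil\sqrt{MT}\rceil$, UCB alone has expected regret $\mathcal O(\sqrt{MT}\log^2T)$. Let $37/\rho\le\lambda\le\sqrt{T/M}$. An algorithm with $R_0\le\sqrt{MT}/\lambda$ suffers $\Omega(\lambda\sqrt{MT}/\log T)$ under some $M$-Gaussian expert.
- **Some restriction on the expert is necessary.** Take $M=N$. Every algorithm has nearly linear regret under some expert, or regret $\Omega(\rho N)$ even under the exact one.
- **The factor $|\mathcal X_0|$ in the label bound is necessary.** For $T\ge N$, regret $o(\rho N)$ requires $\Omega(N)$ labels.

**Corollary 4.3 (Exponential acceleration).** Take the identity kernel on $\{0,1\}^d$ with $d$ large, and $T=\lceil2^{ad}\rceil$ with $1<a<2$. Use $M=B_c=1$, $B_g=2\sqrt\ell$, $g_{\rm thr}=\ell^{-14}$ and the natural $\bar R$. If $\varepsilon_g\le\ell^{-14}$ with probability $1-1/T$, Algorithm 1 has expected regret at most $\mathrm{poly}(d)\,2^{ad/2}$ and uses $2^{d+o(d)}=o(T)$ labels. Every algorithm without labels has expected regret $\Omega(2^d/\sqrt d)$.

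### 4.3 Related Works

**Human-AI collaborative BO.** The label model and the notions of no-harm and handover follow [1], whose analysis is for functions of bounded RKHS norm. Prior-weighted methods preserve convergence guarantees under wrong advice [4, 5, 6]. LGBO [7] changes the norm bound in the regret according to the quality of advice, but keeps the information gain of the whole domain. These results do not remove the dependence on the size of the search space.

**Auxiliary information sources.** Bounds that depend on a reduced region are known when the bias has a known bound [11] or follows a specified Gaussian model [8]. Chen and Tong [9] also use a joint Gaussian model of predictions and objective. Mikkola et al. [12] guard against unreliable sources, and Ma and Zhao [13] study audits of surrogates. Here the joint law is unknown, the error may be correlated with $f$ in any way, and only one realisation is observed. To our knowledge, Theorem 4.1 is the first guarantee of acceleration and no-harm in this setting.

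**Bandits with advice.** Worst-case trade-offs and related lower bounds appear in [14, 15, 16]. Theorem 4.2 uses the same idea of hiding the optimum where the algorithm does not look. Cutkosky et al. [17] obtain acceleration without harm for linear bandits on the ball.

**Techniques.** Near-optimal sets of Gaussian processes are studied in [18, 19]. Lemma 3.1 concerns their description length, in the spirit of economic cap coverings [20]. The summary uses the exponential mechanism [21]. Lemma 3.2 and our union bounds over words adapt ideas from adaptive data analysis [22].

## 5 Discussion

**Acceleration vs. robustness.** The conflict anticipated in [1] requires errors that are *aimed* at the optimum. Large or anticorrelated errors do not suffice. The quantity $\log_2M$ counts the bits of aim available to the expert, and each bit multiplies the price by $\sqrt2$.

**Limitations.** The guarantees are averages over a known prior, not worst-case bounds over an RKHS ball. They improve on the baseline only when its regret exceeds $\mathrm{poly}(\ell)\sqrt T$, as with high dimension or short lengthscales. The proved acceleration needs an error below an inverse power of $\ell$. The exponents are large and not optimised, and we make no claim of computational efficiency.

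## 6 Conclusion

Trust in a Gaussian expert can be learned within a single optimisation run, at a cost of $\sqrt T$ times a polynomial in the dimension and $\log T$. This gives acceleration, no-harm and handover together. Practical audits, and acceleration from weakly correlated experts, remain open.

# Appendix

Throughout, $N,T\le e^{\ell/C_0}$, and $\ell$ exceeds any absolute constant that appears. There are at most $(N+1)^\ell\le e^{\ell^2/10}$ words.

## A Proofs of Lemmas 3.1 and 3.2

### A.1 Proof of Lemma 3.1

Put $h=\ell\tau$. Write $f=\Phi\theta$ on $\mathcal X_0$, where $\theta$ is a standard Gaussian vector.

**The codebook.** We define $A(w)$ by induction on the length of $w$. Let $L_w(u)$ be the probability that $\mathrm{Summary}(u,u)$ begins with $w$. It involves only the sets of shorter words. Unless it vanishes identically, it is a product of terms $e^{\text{linear}}/\sum e^{\text{affine}}$, so it is log-concave in $u$. Define a convex set and a weight by
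$$C_w=\{u:u(y)\le\min u+3h\text{ for every anchor }y\},\qquad p_w=\mathbb E[L_w(f)\mathbf 1_{C_w}(f)].$$

If $p_w<e^{-\ell^2}$, call $w$ *light* and set $A(w)=\mathcal X_0$. Otherwise call it *heavy*. For heavy $w$, let $\nu_w$ be the law of $\theta$ reweighted by $L_w(f)\mathbf 1_{C_w}(f)/p_w$, which is log-concave. Let $\bar\theta$ be its mean, put $m=\Phi\bar\theta$, and set
$$A(w)=\{x:m(x)-m(y_1)\le60\ell^2h\}.$$
By convexity, $m\in C_w$. Jensen's inequality gives $e^{|\bar\theta|^2}\le\mathbb E_{\nu_w}e^{\langle\bar\theta,\theta\rangle}\le e^{|\bar\theta|^2/2}/p_w$. Hence $|\bar\theta|^2\le2\ell^2$.

**Anchors are near-optimal.** The first anchor is outside $\mathcal X_0(h)$ with probability at most $Ne^{-\ell}$. By comparison with the weight of 'stop', each later draw has $f(y)>f(y_1)+2h$ with probability at most $Ne^{-\ell}$. So all anchors lie in $\mathcal X_0(3h)$, except with probability $\delta_1=\ell Ne^{-\ell}$.

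**The procedure stops.** For $w$ shorter than $\ell$, let $\sigma_w(u)$ be the probability that $\mathrm{Summary}(u,u)$ draws 'stop' after $w$. We claim that
$$\mathbb E[L_w(f)\sigma_w(f)]\ge p_w/2. \tag{1}$$
For light words, $\sigma_w=1$. For heavy words, put $\eta=1/(12\ell^2)$ and shift $u$ to $u+\eta m$.

Since $m\in C_w$, the shift lowers the value of any option relative to an anchor by at most $3\eta h$. This includes 'stop', whose value is $u(y_1)+h$. Each factor of $L_w$ is therefore multiplied by at least $e^{-3\eta\ell}$, and
$$L_w(u+\eta m)\ge e^{-1/4}L_w(u).$$
If $u\in C_w$ and $x\notin A(w)$, the shifted value of $x$ exceeds that of 'stop' by at least $-3h+5h-h=h$. Hence $\sigma_w(u+\eta m)\ge1/(1+Ne^{-\ell})\ge0.9$.

A Gaussian change of variables, followed by Jensen's inequality under $\nu_w$, gives
$$
\begin{aligned}
\mathbb E[L_w(f)\sigma_w(f)]&=\mathbb E\big[(L_w\sigma_w)(f+\eta m)\,e^{-\eta\langle\bar\theta,\theta\rangle-\eta^2|\bar\theta|^2/2}\big]\\
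&\ge0.9\,e^{-1/4}p_w\,e^{-(\eta+\eta^2/2)|\bar\theta|^2}\ \ge\ 0.9\,e^{-1/2}p_w .
\end{aligned}
$$
This proves (1).

Let $a_i$ be the probability of drawing at least $i$ anchors. Summing (1) over words of length $i$ gives $a_i-a_{i+1}\ge(a_i-\delta_1)/2$. Thus $a_\ell\le2^{1-\ell}+\delta_1$.

**Lower inclusion.** If a point of $\mathcal X_0(h/2)$ is outside $A(w)$, then 'stop' follows $w$ with probability at most $e^{-\ell/2}$. So the procedure stops without this inclusion with probability at most $\ell e^{-\ell/2}$.

**Upper inclusion.** A nonnegative log-concave variable $V$ satisfies $\mathbb P(V>t\,\mathbb EV)\le e^{1-t}$. Indeed, if $\mathbb P(V>s)=e^{-a}$, then log-concavity of the survival function gives $\mathbb EV\ge\int_0^se^{-ar/s}dr\ge s/(1+a)$.

Let $w$ be heavy and $x\in A(w)$. Under $\nu_w$, the variable $V=f(x)-f(y_1)+3h$ is log-concave, is at least $f(x)-\min f\ge0$, and has mean at most $61\ell^2h$. It therefore exceeds $\ell^5\tau\ge61\ell^3h$ with probability at most $e^{1-\ell}$.

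Since $\sum_wp_w\le\ell$, the probability that the anchors are near-optimal but the upper inclusion fails is at most $\ell Ne^{1-\ell}+(N+1)^\ell e^{-\ell^2}$. The second term accounts for light words. All the failure probabilities sum to at most $\delta$. ∎

### A.2 Proof of Lemma 3.2

For a possibly empty prefix $w$, let $b(w)$ be the probability that the next draw of $\mathrm{Summary}(f,f)$ is in $D$. Call $w$ *risky* if $b(w)>1/(2\ell)$.

At $w$, the total weight under $(u,s)$ is at least $e^{-1/\ell}(1-b(w))$ times the total weight under $(f,f)$. The weight of 'stop', or of an anchor with $u\ge f-\tau/\ell$, is at most $e^{1/\ell}$ times its weight under $(f,f)$. So a clean sequence of at most $\ell$ draws, none made at a risky prefix, has likelihood ratio at most
$$e^2(1-1/(2\ell))^{-\ell}\le2e^2<15.$$
Clean runs that never draw at a risky prefix thus contribute at most $15\,\mathbb P(W\in\mathcal E)$.

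For the other clean runs, apply the same ratio to the first risky prefix. They contribute at most 15 times the probability that $W$ draws at a risky prefix. By the definition of risky, that probability is at most $2\ell\,\mathbb P(W\text{ has an anchor in }D)$. ∎

## B Proof of Lemma 3.3

Put $r=\ell^2$, $n=2r+3$ and $\Lambda=18\ell^3\ge6n\sqrt r$. Let $E$ be the set of points $x$ for which some $c(x)\in\mathcal C$ gives the event
$$\mathcal A_x=\big\{q\{|e_{c(x)}|>\epsilon\}\le v,\ \ e_{c(x)}(x)<-\Lambda\epsilon\big\}$$
probability above $2e^{-r}$. The stated implication follows by a union bound over $x\notin E$ and $c\in\mathcal C$. It remains to show that $q(E)\le2n^2v\le18\ell^4v$. Suppose not.

**Isolated spikes.** Draw $x_1,\dots,x_n$ independently from $q(\cdot\mid E)$. For $i\ne j$, the probability $\mathbb P(|e_{c(x_i)}(x_j)|>\epsilon\mid\mathcal A_{x_i})$ has average at most $v/q(E)<1/(2n^2)$. Fix a tuple for which these probabilities sum to at most $1/2$.

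Define Gaussian vectors $V_i=(e_{c(x_i)}(x_j))_{j\le n}$. For every $i$, the event
$$\mathcal B_i=\{|V_i(i)|>\Lambda\epsilon,\ \ |V_i(j)|\le\epsilon\text{ for all }j\ne i\}$$
has probability at least $e^{-r}$.

**Few directions have large variance.** Delete coordinate $i$ from $V_i$. Suppose the remaining covariance has $s$ eigenvalues of size at least $8n\epsilon^2$. The projections on their eigenvectors are independent, and on $\mathcal B_i$ each is at most $\sqrt n\,\epsilon$ in absolute value. Whatever its mean, each meets this bound with probability at most $2/\sqrt{16\pi}<1/e$. Hence $s<r$. By interlacing, $\mathrm{Cov}(V_i)$ has at most $r$ eigenvalues of size at least $8n\epsilon^2$.

**A common direction of small variance.** Let $i_-$ and $i_+$ minimise and maximise the first coordinate of $c(x_i)$. Each $V_i-\mathbb EV_i$ is a convex combination of the two vectors $V_{i_\pm}-\mathbb EV_{i_\pm}$. Each $\mathbb EV_i$ lies in the span of $(\mathbb Eg(x_j))_j$ and the all-ones vector.

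Since $n>2r+2$, some unit vector $\omega$ is orthogonal to this span and to the large eigenvectors of both $\mathrm{Cov}(V_{i_\pm})$. Every $\langle\omega,V_i\rangle$ is then a centred Gaussian with variance at most $8n\epsilon^2$.

Choose $i$ to maximise $|\omega_i|$. On $\mathcal B_i$,
$$|\langle\omega,V_i\rangle|\ge|\omega_i|(\Lambda-n)\epsilon\ge(\Lambda-n)\epsilon/\sqrt n .$$
Therefore $e^{-r}\le2\exp(-(\Lambda-n)^2/(16n^2))\le2e^{-25r/16}$, a contradiction. ∎

## C Proof of Theorem 4.1

Part (c) follows by summing the label counts, which grow geometrically in $j$, and using $\epsilon_J\ge g_{\rm thr}/\ell^5$.

For (a) and (b), draw all estimates $\hat f_j(x)$ and all other evaluation noise in advance. For (a), do the same for $\hat g_j(x)$. Let the algorithm continue virtually beyond $T$ evaluations, counting regret only on the first $T$. If it exits during a summary, complete $\widehat W_j$ virtually.

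### C.1 The High-Probability Event

We use the following consequence of Lemmas 5.1–5.4 of [2]. Run GP-LCB on a fixed set $A$. With probability at least $1-e^{-\ell^2}$, its upper confidence bounds satisfy $\mathrm{ucb}_t(x_t)\ge f(x_t)$ for all $t$, and
$$\sum_{t\le n}\big(\mathrm{ucb}_t(x_t)-\min_Af\big)\le\sqrt{24\ell^2n\gamma_n(A)/\log2}\le6\ell\sqrt{n\gamma_n(A)}\quad\text{for all }n\le T. \tag{2}$$

Let $\Omega_f$ be the event that:

- $\|f\|_\infty\le\sqrt\ell$ and $|f(x)-f([x])|\le g_{\rm thr}$ for all $x$;
- $|\hat f_j-f|\le\epsilon_j$ on $\mathcal X_0$ for all $j\le J$;
- the GP-LCB guarantee holds for the warm start and for every set $A$ that step 3 could produce.

There are at most $e^{\ell^2/2}$ such sets. Gaussian tail bounds therefore give $\mathbb P(\Omega_f^c)\le\delta/2$.

For (a) we need three further conditions, all on $\mathcal X_0$.

*Labels.* Require every rejection frequency used in $\hat g_j$ to be within $\epsilon_je^{-B_g}/(100B_c)$ of its mean. By Hoeffding's inequality, each fails with probability at most $2e^{-2\ell}$. Since $S'\ge e^{-B_g}/30$ on $[-B_g-2,B_g+2]$, this gives
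$$|\hat g_j(x)-g(x)|\le\epsilon_j/B_c\quad\text{whenever }|\hat g_j(x)|\le B_g+1\text{ or }|g(x)|\le B_g. \tag{3}$$

*Calibrations.* Absorbing shifts and scalings into $\alpha,\beta$, we may assume that each $g_i$ vanishes at a fixed point of $\mathcal X_0$. We may also assume that either $\max_x\mathbb Eg_i(x)^2=1$, or $g_i\equiv0$ and $\alpha=0$ when $I=i$. Require $e^{-\ell/3}\le\|g_i\|_\infty\le2\sqrt\ell$ for each nonzero $g_i$. A Gaussian with unit second moment has density at most 1 on $[-\frac14,\frac14]$. So this fails with probability at most $2Me^{-\ell/3}+2MNe^{-\ell/2}$.

If an elicitation step does not exit, then $\|g\|_\infty\le3T$ by (3). Hence $|\beta|\le3T$ and $|\alpha|\le6Te^{\ell/3}$. Let $\mathcal C$ be a grid of spacing $\epsilon_J/\ell$ in $[-6T^2e^{\ell/3},6T^2e^{\ell/3}]^2$, so that $|\mathcal C|\le e^\ell$. Put $e_{i,c}=f-c'g_i-c''$. Every $(a,b)\in[-B_c,B_c]^2$ then has some $c\in\mathcal C$ with
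$$\|(f-ag-b)-e_{I,c}\|_\infty\le\epsilon_J. \tag{4}$$

*Audits.* For each $j<J$, word $w$ and index $i$, require the implication of Lemma 3.3 for $(f,g_i)$, with $q=q_j(\cdot\mid w)$, $\epsilon=6\epsilon_{j+1}$ and $v=v_j$. Let $E_j(w)$ be the union of the exceptional sets over $i$. It is deterministic, and
$$q_j(E_j(w)\mid w)\le18\ell^4Mv_j. \tag{5}$$

Let $\Omega$ be the intersection of $\Omega_f$ with these conditions. A union bound gives $\mathbb P(\Omega^c)\le\delta$. The event $\Omega$ does not involve the random draws of step 2. The complement of $\Omega$, or of $\Omega_f$, contributes at most $2T\sqrt{N\delta}\le1$ to $\mathbb ER_T$.

### C.2 Bound the Probability of a Faulty Round

Call round $j$ *faulty* if it is reached and $\widehat W_j$ is clean but not good. On $\Omega$, the word of a validated round is clean. Put $D_j=\{u_j>f+\tau_j/\ell\}$ and
$$\pi_j=\mathbb P(\Omega,\ \text{round }j\text{ is reached},\ W_j\text{ has an anchor in }D_j),$$
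where the ideal words use their own randomness. On $\Omega$ we have $D_0=\emptyset$, so $\pi_0=0$.

Consider the audit in round $j$. A fixed $c$ with $q_j(|e_{I,c}|>6\epsilon_{j+1}\mid\widehat W_j)>v_j$ satisfies $|e_{I,c}|\le6\epsilon_{j+1}$ at all audit points with conditional probability at most $e^{-2\ell}$. So, except with probability $e^{-\ell}$, no such $c\in\mathcal C$ does.

Suppose this is the case, that $\Omega$ holds, and that round $j+1$ is reached. Take $(a,b)\in\mathcal V$ and the corresponding $c$ from (4). By (3) and (4), $|e_{I,c}|\le6\epsilon_{j+1}$ at all audit points. Lemma 3.3 therefore applies. Outside $E_j(\widehat W_j)$ it gives
$$a\hat g_{j+1}+b\le f+(108\ell^3+2)\epsilon_{j+1}\le f+\tau_{j+1}/\ell .$$
Maximising over $\mathcal V$, we obtain
$$D_{j+1}\subseteq E_j(\widehat W_j). \tag{6}$$

If $W_j$ and $W_{j+1}$ are both good, all anchors of $W_{j+1}$ lie in $\mathcal X_0(3\ell\tau_{j+1})\subseteq A_j(W_j)$. Lemma 3.1, the definition of $q_j$, and (5) then give
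$$\mathbb P\big(W_{j+1}\text{ has an anchor in }E_j(W_j)\big)\le2\delta+18\ell^5Mv_j. \tag{7}$$

Now condition on $f$, the expert, all noise, the earlier rounds and $W_{j+1}$. The conditional law of $W_j$ is still that of $\mathrm{Summary}_j(f,f)$. Apply Lemma 3.2 with
$$\mathcal E=\{w:W_{j+1}\text{ has an anchor in }E_j(w)\},$$
and integrate over the event that $\Omega$ holds and round $j$ is reached. By (6) and (7),
$$\pi_{j+1}\le e^{-\ell}+15(2\delta+18\ell^5Mv_j)+30\ell\pi_j\le300\ell^5Mv_j+30\ell\pi_j .$$
Since $v_{j+1}=\ell^2v_j$, induction gives $\pi_j\le\ell^4Mv_j$.

Apply Lemma 3.2 once more, with $\mathcal E$ the set of words that are not good for $f$. This yields
$$\mathbb P(\Omega,\ \text{round }j\text{ is faulty})\le15\delta+30\ell\pi_j\le\ell^6Mv_j.$$
Let $\Delta^\dagger=\ell^4\tau_{j^\dagger}$ if $j^\dagger$ is the first faulty round, and $\Delta^\dagger=0$ if there is none. Then
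$$\mathbb E[T\Delta^\dagger\mathbf 1_\Omega]\le\sum_{j\le J}\ell^{10}TM\tau_jv_j\le\ell^{11}\sqrt{MT}. \tag{8}$$

### C.3 Bound the Regret before Handover

Work on $\Omega_f$, where $f(z)\le\bar f$ at all times. By (2), the warm start costs at most $9\ell\sqrt T$. From then on,
$$\bar f-f^\star\le\Delta_0:=6\ell(1+\gamma_T)/\sqrt T. \tag{9}$$

Suppose $\Delta\ge0$ satisfies
$$\bar f-f^\star\le\ell^4\tau_j+\Delta\quad\text{throughout every round }j. \tag{10}$$
An evaluation at level $i\ge1$ in round $j$ has $i\le j+1$, and its point passed the test at level $i-1$. Its regret is therefore at most
$$\ell^4\tau_j+\Delta+3\ell^5\tau_{i-1}\le4\ell^7\tau_i+\Delta.$$
The last bound also holds at level 0, where the regret is at most $2\sqrt\ell$.

Each point uses at most $3\ell^{11}/\tau_i^2$ evaluations at level $i$. Apart from $\Delta$, it costs at most $\sum_{i\le j+1}12\ell^{18}/\tau_i\le24\ell^{20}/\tau_j$. Round $j$ measures at most $4\ell\tau_j\sqrt{MT}$ points, and there are at most $\ell$ rounds. Steps 1 and 2 thus cost at most
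$$97\ell^{22}\sqrt{MT}+\Delta\cdot(\text{number of evaluations in step 2}). \tag{11}$$

### C.4 Bound the Cumulative Regret

Let $U=\min\{U_1,U_2,U_3\}$ and $Z=97\ell^{22}\sqrt{MT}+(R_T^{\rm base}-\bar R)_+$. Since $z\in A$, step 3 costs at most $U+(R_T^{\rm base}-\bar R)_+$, plus $\bar f-f^\star$ per evaluation.

**Part (b).** By (9), we may take $\Delta=\Delta_0$. Also $U\le6\ell\sqrt{T\gamma_T}\le T\Delta_0$. So $R_T\le Z+2T\Delta_0$ on $\Omega_f$, which proves (b).

**Part (a).** Work on $\Omega$. Initially $\bar f-f^\star\le2\sqrt\ell\le\ell^4\tau_0$. After a validated round $i$ whose word is good, its first anchor gives
$$\bar f-f^\star\le g_{\rm thr}+3\ell\tau_i+2\epsilon_i\le\ell^2\tau_i=\ell^4\tau_{i+1}. \tag{12}$$
As $\bar f$ never increases, (10) holds with $\Delta=\Delta^\dagger$.

*Suppose some round is faulty.* At handover, $\bar f-f^\star\le\Delta^\dagger$. Since $\kappa\ge j^\dagger-1$, also $U\le U_1\le T\Delta^\dagger$. Hence $R_T\le Z+2T\Delta^\dagger$.

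*Suppose no round is faulty.* We first show that a reached round $j$ with $u_j\ge f-\tau_j/(4\ell)$ is validated. Its word is clean, and hence good. Its anchors and audit points therefore lie in $\mathcal X_0(\ell^5\tau_j)$. For such points and $i\le j$,
$$\hat f_i(x)\le f^\star+g_{\rm thr}+\ell^5\tau_j+\epsilon_i\le\bar f+2\ell^5\tau_i .$$
So no measurement exits. The anchor check passes because $\epsilon_j\le\tau_j/(4\ell)$.

The hypothesis on $u_j$ holds for $j=0$. If it holds for some $j<J$ and $\varepsilon_g\le\epsilon_{j+1}$, then by (3) elicitation does not exit and the best calibration belongs to $\mathcal V$. Hence $u_{j+1}\ge f-2\epsilon_{j+1}$, and the hypothesis holds for $j+1$.

It follows that $\kappa\ge0$, and that either $\kappa=J$ or $\varepsilon_g>\epsilon_{\kappa+1}$. In both cases $\tau_\kappa\le\ell^7\varepsilon_\star$.

The word $\widehat W_\kappa$ is good and $[x^\star]\in\mathcal X_0(g_{\rm thr})$. Together with (12), this gives
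$$x^\star\in A\subseteq\mathcal X(\ell^6\tau_\kappa)\subseteq\mathcal X(\ell^{13}\varepsilon_\star).$$
By (12) and (2), the first two options of step 3 cost at most their nominal costs. Therefore
$$R_T\le Z+U\le Z+\min\Big\{\bar R,\ \ell^9T\varepsilon_\star,\ 6\ell\sqrt{T\gamma_T(\mathcal X(\ell^{13}\varepsilon_\star))}\Big\}.$$
Combining the two cases with (8) proves (a). ∎

## D Proofs of Theorem 4.2 and Corollary 4.3

**A gap estimate.** We use a standard anti-concentration argument (cf. [23]). Let $\xi_1,\dots,\xi_m$ be independent standard normals with density $\phi$, where $m\le2N$. Condition on all but $\xi_i$, and let $s$ be their maximum. Then
$$\mathbb P(s<\xi_i\le s+\rho)\le\rho\,\phi(s^+)=\rho\,\mathbb E[\xi_i^+\mathbf 1\{\xi_i>s\}].$$
Summing over $i$, the two largest values are within $\rho$ with probability at most $\rho\,\mathbb E\max_i\xi_i^+\le1/8$. By symmetry, the same holds for the two smallest.

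**Theorem 4.2(a).** Split $\mathcal X$ into $n$ blocks of size at most $2N/n$. Let $G$ and $F$ be independent draws from the prior. Run the algorithm with objective and belief both equal to $G$, and let $H$ be the set of points it evaluates.

With probability at least $3/4$, every suboptimal point of $G$ has gap above $\rho$ and the regret is at most $8R_0$. In that case $|H|\le1+8R_0/\rho\le n/4$, so the blocks meeting $H$ cover at most half of $\mathcal X$.

The gap estimate and symmetry give $\mathbb P(\min F<\min G-\rho)\ge7/16$. The minimiser of $F$ is uniform and independent of $(\min F,G,H)$. Let $\mathcal A_i$ be the event that $\min F<\min G-\rho$, the minimiser of $F$ is in block $i$, and $H$ misses block $i$. Then
$$\sum_i\mathbb P(\mathcal A_i)\ge\tfrac12\big(\tfrac7{16}-\tfrac14\big)=\tfrac3{32}.$$

Now keep the belief $G$ and all randomness, but replace the objective by $F$ on block $i$. On $\mathcal A_i$ the run is unchanged, the new optimum is in block $i$, and the regret is at least $\rho T$.

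This pair of objective and belief has the law of $(f,g_i)$, where $g_i$ is $f$ with block $i$ independently resampled. The pair $(f,g_i)$ is jointly Gaussian. Under the belief $g_i$,
$$\mathbb E[R_T\mathbf 1\{x^\star\in\text{block }i\}]\ge\rho T\,\mathbb P(\mathcal A_i). \tag{13}$$
Keep the $\min\{M,n\}$ blocks with the largest $\mathbb P(\mathcal A_i)$. Let the expert use $g_i$ whenever $x^\star$ lies in a kept block $i$, and any kept belief otherwise. Summing (13) proves (a).

**Theorem 4.2(b).** Suppose $R_0+\rho Q_0<\rho(N-4)/32$. Repeat the argument with singleton blocks, and let $H$ also contain the labelled points. Markov's inequality for the regret plus $\rho$ times the label count shows that $|H|\le N/4$ with probability at least $3/4$.

Replace both objective and belief by $F$ on block $i$. The expert remains exact, and the run is unchanged on $\mathcal A_i$. Summing (13) over all blocks gives $R_0\ge\frac3{32}\rho T$. ∎

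**The UCB bound quoted in Section 4.2.** An arm with gap $\Delta>0$ contributes at most $\min\{T\Delta,\,3\Delta+16\log T/\Delta\}$ to the expected regret [24, proof of Theorem 7.1]. Under the identity kernel, each gap has density at most 1 on $(0,\infty)$ and mean $\mathcal O(\sqrt{\log N})$. Integrating gives $\mathcal O(N\log^2(NT))$.

**Corollary 4.3.** Let $\Psi$ be the standard normal distribution function. Fix $x$ and put $m=\min_{x'\ne x}f(x')$. Then $\mathbb P(x\in\mathcal X(1/\ell))=\mathbb E\Psi(m+1/\ell)$ and $\mathbb E\Psi(m)=1/N$.

Since $(\log\Psi)'\le\ell$ on $[1-\ell,\infty)$, we have $\Psi(m+1/\ell)\le e\,\Psi(m)$ whenever $m\ge1-\ell$. Hence
$$\mathbb E|\mathcal X(1/\ell)|\le e+N^2e^{-(\ell-1)^2/2}\le3.$$
Also $\gamma_T(A)\le|A|\log(1+T)$ for every set $A$. The minimum in Theorem 4.1(a) is always at most $6\ell T$, so the event $\varepsilon_g>\ell^{-14}$ contributes at most $6\ell$. The regret bound follows from Jensen's inequality.

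The label bound is Theorem 4.1(c). The lower bound without labels is Theorem 4.2(b) with $Q_0=0$. ∎
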